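\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ktt}{\mathsf{K}}
\newcommand{\Ott}{\mathsf{O}}
\newcommand{\ftt}{\mathsf{f}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\WO}{\mathrm{WO}}
\newcommand{\LR}{L(\mathbb{R})}

\title{Set-Theoretic Completeness for Borel Events\\ under Determinacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set-theoretic completeness theorem says that an operator on events
satisfying certain axioms comes from a frame of a certain kind. The
theorems of Aumann and Halpern count every set of worlds as an event. We
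ask what happens when the worlds form a standard Borel space and only the
Borel sets are events. We prove, in ZF with dependent choice and the axiom
of determinacy, that the finitary S5 axioms then force the frame itself to
be measurable: they characterize the Borel equivalence relations with at
most countably many uncountable classes. Under the same assumptions,
Stalnaker's axioms for conditionals characterize the Borel families of
well-orderings of countable sets of worlds. In ZFC with large cardinals,
both theorems hold for all operators in $\LR$. The theorem for S5 fails
under the continuum hypothesis, and it fails for an analytic partition if
every real is constructible. It also fails in Solovay's model over $L$,
where every set of reals is Lebesgue measurable.
\end{abstract}

\section{Introduction}

Economists usually describe knowledge without a formal language. They fix
a set $W$ of worlds and an operator $\Ktt$ taking each event $E$ to the
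event that the agent knows $E$. The standard way to get such an operator
is from a \emph{frame} $(W,\K)$, where $\K$ is a binary relation on $W$.
Writing $\K(w)$ for the set of worlds that the agent considers possible at
$w$, we put
\begin{equation}\label{defK}
\Ktt(E)=\{w:\K(w)\subseteq E\}.
\end{equation}
Aumann \cite{Aumann} showed that an operator on $2^W$ satisfies the S5
axioms exactly when it arises in this way from a partition of $W$. Halpern
\cite{Halpern} calls such results \emph{set-theoretic completeness
theorems}, and proves them for a range of epistemic and conditional
logics. He also shows that S5 is special. Its axioms mention only finitely
many events, yet they imply that $\Ktt$ commutes with arbitrary
intersections. The axioms of S4 and K45 do not.

In these theorems every subset of $W$ is an event. This is rarely the case
in a model that has a continuum of worlds and involves probability. There
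$W$ is typically a standard Borel space, the events are the Borel sets,
and $\Ktt(E)$ must be an event if we are to speak of the probability that
the agent knows $E$. The frame should be measurable too: $\K$ should be a
Borel subset of $W\times W$. The theory of Borel equivalence relations is
then available; Hellman and Levy \cite{HL}, for example, use it to study
the existence of Bayesian equilibria. So the completeness theorem that one
wants in this setting would say that the axioms characterize a class of
\emph{Borel} frames.

Part of this is easy. On a general algebra of events an S5 operator need
not come from a partition at all (see Samet \cite{Samet} and Fukuda
\cite{Fukuda}), but on the Borel sets it does, since singletons are
events. The difficulty is measurability. The operator gives us one Borel
set at a time, and the axioms place no bound on its complexity and impose
no measurable dependence of $\Ktt(E)$ on $E$. They do imply that each cell
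of the partition is Borel, but that is not enough. Isomorphism of
countable linear orders has Borel cells and is not a Borel relation.
Non-Borel partitions also arise within epistemic models: Green
\cite{Green} shows that the common knowledge partition of two Borel
partitions can be as complicated as any analytic equivalence relation.

In this paper we show that, under the axiom of determinacy (AD), the S5
axioms nevertheless force measurability. They characterize the Borel
partitions in which all but countably many cells are countable
(Theorem~\ref{main}). A reader who wants to keep the axiom of choice can
take this as a theorem about definable operators. Given large cardinals,
it holds in ZFC for every operator in $\LR$, and so for every projective
partition. Once again S5 is special: the corresponding statement is false
for S4 and K45. Conditional logic behaves in the same way. Under AD,
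Stalnaker's finitary axioms force the ordering of worlds to be Borel
(Theorem~\ref{stalnaker}), while Lewis's do not.

An assumption beyond ZFC is needed, even for explicitly defined
partitions. If every real is constructible, there is an analytic partition
that is not Borel although its knowledge operator takes events to events.
Under the continuum hypothesis there is a counterexample with countable
cells. Nor can AD be replaced by the assumption that every set of reals is
Lebesgue measurable and has the Baire property.

The closest earlier results come from descriptive set theory. Purves
\cite{Purves} proved that a Borel function that takes Borel sets to Borel
sets has only countably many uncountable fibers. With Silver's theorem,
this settles the case in which the partition is already known to be Borel.
Chan and Magidor \cite{CM} proved from large cardinals that an equivalence
relation in $\LR$ with Borel cells is Borel when restricted to a suitable
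large set. Our conclusion concerns the whole space, and the hypothesis
of Borel cells does not suffice for it. Along the way we also obtain, under
AD, a converse to the Lusin--Novikov theorem: a relation with countable
sections is Borel as soon as the preimage of every Borel set is Borel
(Corollary~\ref{converse}).

Section~\ref{epistemic} deals with epistemic logic and
Section~\ref{conditional} with conditional logic.
Section~\ref{conclusion} concludes.

\section{Epistemic Logic}\label{epistemic}

We first review what classical results say about knowledge on Borel
events. We then state and prove the completeness theorem, and finally show
that it fails in several models without determinacy.

The base theory throughout is ZF with the axiom of dependent choice (DC),
which suffices for the classical descriptive set theory that we use
\cite{Kechris}. Any further assumption is shown in the statement.

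\subsection{Borel Frames: A Review}

Let $W$ be a standard Borel space, which we may take to be a Borel subset
of the Cantor space $2^\omega$. Its Borel subsets are the \emph{events},
and $\B$ is the set of events. We write $\neg E$ for $W-E$. A frame
$(W,\K)$ is \emph{Borel} if $\K$ is a Borel subset of $W\times W$. It
\emph{preserves events} if the operator defined by (\ref{defK}) maps $\B$
into $\B$. Note that the restriction of this operator to $\B$ determines
the frame, since $(w,v)\in\K$ iff $w\notin\Ktt(\neg\{v\})$.

Consider the following axioms for an operator $\Ktt:\B\to\B$. Their names
are those of \cite{Halpern}.
\begin{itemize}
\item[A1$'$.] If $E\subseteq F$, then $\Ktt(E)\subseteq\Ktt(F)$.
\item[A2.] $\Ktt(E)\subseteq E$.
\item[A4.] $\neg\Ktt(E)\subseteq\Ktt(\neg\Ktt(E))$.
\end{itemize}
They clearly hold if $\K$ is an equivalence relation that preserves
events. The usual argument for the converse carries over to $\B$.

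\begin{proposition}\label{partition}
If $\Ktt:\B\to\B$ satisfies A1$\,'$, A2, and A4, then it is the operator
of an equivalence relation on $W$.
\end{proposition}

\begin{proof}
Call an event $F$ \emph{fixed} if $\Ktt(F)=F$. By A2 and A4, every event
$\neg\Ktt(E)$ is fixed. Hence the complement of a fixed event is fixed,
and so is every event $\Ktt(E)$. Let $C_w=\neg\Ktt(\neg\{w\})$. This event
is fixed, and it contains $w$ by A2. If $F$ is fixed and $w\in F$, then
$\neg F=\Ktt(\neg F)\subseteq\Ktt(\neg\{w\})$, so $C_w\subseteq F$. Thus
every fixed event either includes $C_w$ or is disjoint from it, and the
sets $C_w$ form a partition. If $w\in\Ktt(E)$, then
$C_w\subseteq\Ktt(E)\subseteq E$. If $C_w\subseteq E$, then
$w\in\Ktt(C_w)\subseteq\Ktt(E)$.
\end{proof}

For an equivalence relation, we call the classes \emph{cells}, and write
$[E]$ for the union of the cells that meet $E$. Since
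$[E]=\neg\Ktt(\neg E)$, the relation preserves events iff $[E]$ is Borel
for every Borel $E$. In that case each cell is Borel.

The next two results are routine consequences of classical theorems.

\begin{lemma}\label{purves}
Suppose that an equivalence relation preserves events, and $T$ is an event
whose members are pairwise inequivalent. Then only countably many members
of $T$ lie in uncountable cells.
\end{lemma}

\begin{proof}
Let $s:[T]\to T$ send each world to the member of $T$ in its cell. For
events $E\subseteq T$ and $F\subseteq[T]$ we have $s^{-1}(E)=[E]$ and
$s(F)=[F]\cap T$. So $s$ is a Borel function that takes Borel sets to
Borel sets. By Purves's theorem \cite{Purves}, only countably many of its
fibers are uncountable.
\end{proof}

\begin{proposition}\label{borelcase}
A Borel equivalence relation preserves events iff at most countably many
of its cells are uncountable.
\end{proposition}

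\begin{proof}
Let $Y$ be the union of the uncountable cells. Suppose that there are
countably many such cells, and let $E$ be an event. Then $[E\cap Y]$ is a
countable union of cells. The set $[E-Y]$ is the projection of a Borel set
with countable sections, so it is Borel by the Lusin--Novikov theorem
\cite[18.10]{Kechris}.

Now suppose that there are uncountably many. The set $Y$ is analytic
\cite[29.19]{Kechris}, so it is the range of a continuous map on
$\omega^\omega$. Pulling the relation back along this map gives a Borel
equivalence relation with uncountably many classes. By Silver's theorem
\cite[35.20]{Kechris}, it has a Cantor set of pairwise inequivalent
points. The image of this set is an uncountable compact set of pairwise
inequivalent members of $Y$. By Lemma~\ref{purves}, the relation does not
preserve events.
\end{proof}

\subsection{The Completeness Theorem}

AD is the statement that in every two-player game of length $\omega$ with
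perfect information and moves in $\omega$, one of the players has a
winning strategy. Here is the main result.

\begin{theorem}[AD]\label{main}
Let $W$ be a standard Borel space. If $\K$ is a Borel equivalence relation
on $W$ with at most countably many uncountable cells, then its operator
maps $\B$ into $\B$ and satisfies A1$\,'$, A2, and A4. Conversely, every
operator $\Ktt:\B\to\B$ satisfying these three axioms is the operator of
such a relation.
\end{theorem}

The proof takes up Sections~\ref{generic} and~\ref{large}. First we note
some consequences.

In ZFC, the inner model $\LR$ satisfies DC, and it has the same Borel
subsets of $2^\omega$ as the universe. If there are infinitely many Woodin
cardinals with a measurable cardinal above them, then $\LR$ satisfies AD,
by work of Martin, Steel, and Woodin \cite[Section 32]{Kanamori}. Applying
Theorem~\ref{main} inside $\LR$ gives the following.

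\begin{corollary}[ZFC, with AD true in $\LR$]\label{definable}
Every operator in $\LR$ that maps $\B$ into $\B$ and satisfies A1$\,'$,
A2, and A4 is the operator of a Borel equivalence relation with at most
countably many uncountable cells. In particular, every projective
equivalence relation that preserves events is Borel.
\end{corollary}

Theorem~\ref{main} also gives a normal form. A Borel equivalence relation
with countable cells is the orbit relation of a countable group of Borel
automorphisms \cite{FM}. So, under AD, each S5 operator can be written as
\[
\Ktt(E)=\bigcap_{g\in G}g(E\cap W_0)\ \cup\ \bigcup\{C_n:C_n\subseteq E\},
\]
where $W_0$ and the countably many events $C_n$ partition $W$, and $G$ is
a countable group of Borel automorphisms of $W_0$. Moreover, the relations
in Theorem~\ref{main} are closed under finite intersections. Thus, under
AD, if the partitions of finitely many agents preserve events, then so
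does the partition describing their distributed knowledge.

The following examples show that the weaker logics in \cite{Halpern} do
not force measurability, even for operators that are known to come from a
frame. They use only a non-Borel set $D\subseteq 2^\omega$, which can be
taken to be analytic. In both, $W=2^\omega$.

\begin{example}
The relation $W\times D$ is transitive and Euclidean, so its operator
satisfies the K45 axioms. It takes only the values $W$ and $\emptyset$.
Adding the diagonal gives a reflexive and transitive relation, whose
operator satisfies the S4 axioms. Here $\Ktt(E)=E$ if $D\subseteq E$, and
$\Ktt(E)=\emptyset$ otherwise. Both frames preserve events, and neither is
Borel. So neither A2 nor A4 can be dropped.
\end{example}

\begin{example}
Let $\K$ contain all pairs of worlds except $(0x,1x)$ and $(1x,0x)$ for
$x\in D$. This relation is reflexive and symmetric, and it is not Borel.
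It preserves events, because $\Ktt(E)$ has at most one element whenever
$E\ne W$.
\end{example}

\subsection{Generic Events}\label{generic}

If $W$ is countable, then every relation on $W$ is Borel. So in proving
that relations are Borel we may assume that $W$ is uncountable and hence,
by the Borel isomorphism theorem, that $W=2^\omega$.

We use AD only through the following standard consequences. For D1--D3,
see \cite[Section 21]{Kechris} and \cite[Section 27]{Kanamori}. D2 comes
from the unfolded Banach--Mazur game, and D3 from Wadge's lemma and
Suslin's theorem. D4 is Martin's lemma on pointed perfect trees
\cite{Martin,MSS}.
\begin{itemize}
\item[D1.] Every subset of a Polish space has the Baire property. There is
no nonprincipal ultrafilter on $\omega$, and every well-orderable set of
reals is countable.
\item[D2.] If $X$ and $Y$ are Polish and $R\subseteq X\times Y$ has domain
$X$, then $R$ includes the graph of a continuous function defined on a
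dense $G_\delta$ subset of $X$.
\item[D3.] If $Q\subseteq 2^\omega$ is not Borel and $V\subseteq2^\omega$
is coanalytic, then there is a continuous $F:2^\omega\to2^\omega$ such
that $F^{-1}(Q)$ is either $V$ or its complement.
\item[D4.] Call a subset of $2^\omega$ \emph{cofinal} if every real is
recursive in one of its members. Every cofinal set has a compact cofinal
subset.
\end{itemize}

The idea of the proof is as follows. To find out whether $v\in\K(w)$, we
can apply the operator to the complement of $\{v\}$. But this takes a
different event for each $v$, and we have no control over how the answers
fit together. Instead we use one compact set that contains many worlds $v$
at once. We choose it generically, so that its other members do not affect
the answer at $w$. The first lemma says that answers obtained from a
generic choice do fit together.

\begin{lemma}[AD]\label{quantifier}
Let $X$ and $Y$ be Polish, and let $(B_y)_{y\in Y}$ be an arbitrary family
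of Borel subsets of $X$. Then the following sets are Borel:
\[
\{x:\{y:x\in B_y\}\text{ is comeager}\},\qquad
\{x:\{y:x\in B_y\}\text{ is nonmeager}\}.
\]
\end{lemma}

\begin{proof}
By D2 we can choose a Borel code for $B_y$ continuously for $y$ in a dense
$G_\delta$ set $Y_0$. Given a Borel code, membership in the set it codes
has both an analytic and a coanalytic definition \cite[35.5]{Kechris}. So
$\{(x,y):y\in Y_0,\ x\in B_y\}$ is Borel, by Suslin's theorem. Removing
$Y-Y_0$ does not change the two displayed sets, and category quantifiers
take Borel sets to Borel sets \cite[16.1]{Kechris}.
\end{proof}

To choose generically we need room to move each $v$ without changing the
answer. The next lemma provides it. The use of padding to make a reduction
injective follows an argument of Harrington (see \cite{Steel}).

\begin{lemma}[AD]\label{cylinder}
Let $n\ge1$, and suppose that $Q\subseteq W^{n+1}$ is not Borel, but
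$\{(w,v_1,\dots,v_n)\in Q:v_i=v\}$ is Borel for each $v\in W$ and
$1\le i\le n$. Then there are a non-Borel set $U\subseteq2^\omega$ and
continuous maps $f,g_1,\dots,g_n:2^\omega\times2^\omega\to W$ such that
each $g_i$ is injective and, for all $u$ and $t$,
\begin{equation}\label{reduce}
(f(u,t),g_1(u,t),\dots,g_n(u,t))\in Q\quad\text{iff}\quad u\in U.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma=\{0,1,a,b\}^\omega$. Call $0,1$ \emph{digits} and $a,b$
\emph{letters}. For a finite word $p$, let $N_p$ be the set of its
extensions in $\Sigma$. Fix a non-Borel coanalytic set
$U_0\subseteq2^\omega$. Fix also a coanalytic set
$U_1\subseteq\{a,b\}^\omega$ whose intersection with each nonempty open
set is non-Borel. (Take disjoint nowhere dense Cantor sets, one in each
basic open set, and put a copy of $U_0$ in each.)

Define $V\subseteq\Sigma$ as follows. A sequence with infinitely many
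digits is in $V$ iff its subsequence of digits is in $U_0$. A sequence
with finitely many digits is in $V$ iff its longest tail of letters is in
$U_1$. The set $V$ is coanalytic. By D3 there is a continuous map
$F=(F_0,\dots,F_n):\Sigma\to W^{n+1}$ such that $F^{-1}(Q)$ is $V$ or its
complement.

Let $p$ be a word and $1\le i\le n$. Then $F_i$ is not constant on
$p\{a,b\}^\omega$. For if it were, the hypothesis on $Q$ would make
$V\cap p\{a,b\}^\omega$ Borel, contrary to the choice of $U_1$. By
continuity it follows that any two words $p$ and $q$, equal or not, can be
extended \emph{by letters only} to words $p'$ and $q'$ with
$F_i(N_{p'})\cap F_i(N_{q'})=\emptyset$.

We now define words $p_{s,r}$ for $s,r\in2^k$, by induction on $k$,
starting from the empty word. To define $p_{sj,rl}$ for $j,l\in\{0,1\}$,
first append the digit $j$ to $p_{s,r}$. Then apply the preceding
observation to each pair of distinct indices at level $k+1$ and each $i$
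in turn. At the end, for each $i\ge1$, the $4^{k+1}$ sets
$F_i(N_{p_{sj,rl}})$ are pairwise disjoint.

Let $e(u,t)$ be the union of the words $p_{u|k,t|k}$. The map $e$ is
continuous, the subsequence of digits of $e(u,t)$ is $u$, and $F_i\circ e$
is injective for $i\ge1$. Take $f=F_0\circ e$ and $g_i=F_i\circ e$. Then
(\ref{reduce}) holds with $U$ equal to $U_0$ or its complement.
\end{proof}

Let $\HH$ be the Polish space of continuous maps $h:2^\omega\to2^\omega$,
with the topology of uniform convergence. Given a continuous injection
$g:2^\omega\times2^\omega\to W$, each $h\in\HH$ determines a compact event
\[
T^g_h=\{g(u,h(u)):u\in2^\omega\}.
\]
Call a set $A\subseteq W$ \emph{$g$-avoidable} if $T^g_h\cap A=\emptyset$
for comeagerly many $h$.

\begin{lemma}[AD]\label{isolate}
Let $g:2^\omega\times2^\omega\to W$ be a continuous injection.
\begin{itemize}
\item[(a)] Every countable set is $g$-avoidable.
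\item[(b)] Fix $u\in2^\omega$, and let $(A_t)_{t\in2^\omega}$ be a family
of $g$-avoidable sets. Then
$T^g_h\cap A_{h(u)}\subseteq\{g(u,h(u))\}$ for comeagerly many $h$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $g$ is injective, $g(u,t)\in T^g_h$ iff $h(u)=t$. The set of such
$h$ is closed and nowhere dense. This gives (a).

For (b), let $N\subseteq2^\omega$ be a nonempty clopen set with
$u\notin N$. Splitting $h$ into its restriction $h_1$ to $N$ and its
restriction $h_2$ to the complement of $N$ identifies $\HH$ with a product
$\HH_1\times\HH_2$. Let
\[
M_t=\{h_1\in\HH_1:g(u',h_1(u'))\in A_t\text{ for some }u'\in N\}.
\]
Since $A_t$ is $g$-avoidable, $M_t\times\HH_2$ is meager. So $M_t$ is
meager, by the Kuratowski--Ulam theorem \cite[8.41]{Kechris}. The set
$\{(h_1,h_2):h_1\in M_{h_2(u)}\}$ therefore has a meager section at every
$h_2$. It has the Baire property by D1, so it is meager, by the same
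theorem. There are countably many choices of $N$, and they cover
$2^\omega-\{u\}$. Any $h$ outside the corresponding meager sets is as
required.
\end{proof}

We can now reduce Theorem~\ref{main} to the case in which no cell is
countable.

\begin{proposition}[AD]\label{reduction}
Suppose that the equivalence relation $\K$ preserves events and is not
Borel. Then there is an event $S$, which is a union of uncountable cells,
such that the restriction of $\K$ to $S$ is not Borel.
\end{proposition}

\begin{proof}
The cells are Borel, so Lemma~\ref{cylinder} applies with $n=1$ and
$Q=\K$. Let $f$, $g$, and $U$ be as it provides, and write $T_h$ for
$T^g_h$. Let
\[
S=\{w:\{h:w\in[T_h]\}\text{ is nonmeager}\}.
\]
Each $[T_h]$ is Borel, so $S$ is Borel by Lemma~\ref{quantifier}. It is
the union of the cells that are not $g$-avoidable, and these cells are
uncountable by Lemma~\ref{isolate}(a).

Suppose that the restriction of $\K$ to $S$, which is $\K\cap(S\times W)$,
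is Borel. For $h\in\HH$, let $Z_h$ be the set of $u$ such that the worlds
$w=f(u,h(u))$ and $v=g(u,h(u))$ satisfy
\[
\bigl(w\in S\text{ and }(w,v)\in\K\bigr)\quad\text{or}\quad
\bigl(w\notin S\text{ and }w\in[T_h]\bigr).
\]
Each $Z_h$ is Borel.

Fix $u$. Let $A_t$ be the cell of $f(u,t)$ if $f(u,t)\notin S$, and let
$A_t=\emptyset$ otherwise. By Lemma~\ref{isolate}(b), comeagerly many $h$
have the property that if $w\notin S$, then $T_h$ meets the cell of $w$ in
no world other than $v$. Since $v\in T_h$, for these $h$ we have
$u\in Z_h$ iff $(w,v)\in\K$. By (\ref{reduce}), the latter holds iff
$u\in U$. Hence
\[
U=\{u:\{h:u\in Z_h\}\text{ is comeager}\}.
\]
By Lemma~\ref{quantifier}, $U$ is Borel, a contradiction.
\end{proof}

\subsection{Uncountable Cells}\label{large}

If all cells are uncountable, then Lemma~\ref{purves} rules out a Cantor
set of inequivalent worlds. It does not rule out a partition into
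$\aleph_1$ cells, and we shall see in Section~\ref{role} that such
partitions can preserve events when AD fails. To exclude them we need some
facts about countable ordinals.

Let $\LO$ be the space of linear orders on $\omega$, which is homeomorphic
to $2^\omega$, and let $\WO$ be the coanalytic set of well-orders. The
Polish group $S_\infty$ of permutations of $\omega$ acts continuously on
$\LO$, and its orbits are the isomorphism types. Let
$\Lambda=\{\omega^\zeta:1\le\zeta<\omega_1\}$. For $\alpha\in\Lambda$, let
$\alpha^*$ be the order type $\alpha\cdot(1+\eta)$, where $\eta$ is the
type of the rationals. Thus $\alpha^*$ consists of a copy of $\alpha$
followed by densely many further copies. For a real $u$, let $\omega_1^u$
be the least ordinal that is not the type of a well-order recursive in
$u$. It belongs to $\Lambda$. We write $u\oplus v$ for the recursive join
of $u$ and $v$.

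The following facts do not need AD.
\begin{itemize}
\item[F1.] The order types in a Borel subset of $\WO$ are bounded below
$\omega_1$ \cite[Section 31]{Kechris}.
\item[F2.] If $Z\subseteq\LO$ is Borel and closed under isomorphism, then
there is $\beta<\omega_1$ such that $Z$ contains either all or none of the
orders whose type belongs to
$\{\alpha,\alpha^*:\alpha\in\Lambda,\ \alpha\ge\beta\}$.
\item[F3.] For each real $u$, some order of type $(\omega_1^u)^*$ is
recursive in $u$ \cite{Harrison}.
\item[F4.] For each real $u$, we have $\omega_1^{u\oplus\pi}=\omega_1^u$
for comeagerly many $\pi\in S_\infty$, and likewise for comeagerly many
$\pi\in2^\omega$ \cite{Thomason,Sacks90}.
\end{itemize}
F2 combines two theorems. By the Lopez-Escobar theorem
\cite[16.8]{Kechris}, $Z$ is defined by a sentence of
$L_{\omega_1\omega}$, of quantifier rank $\xi$, say. By a theorem of Karp
\cite{Karp}, no such sentence distinguishes $\omega^\xi$ from
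$\omega^\xi\cdot\tau$ when the order type $\tau$ has a first element. So
we can take $\beta=\omega^\xi$.

The tools F3 and D4 are familiar from work on equivalence relations with
few classes; see, for example, \cite{Montalban}. We use them here to build
a compact event $T$ such that $[T]$ violates F2.

\begin{proposition}[AD]\label{thin}
If the equivalence relation $\K$ preserves events and all its cells are
uncountable, then $\K$ is Borel.
\end{proposition}

\begin{proof}
Take $W=2^\omega$, and suppose that $\K$ is not Borel. By D3 there are
continuous maps $f,g:\LO\to W$ such that $\{x:(f(x),g(x))\in\K\}$ is $\WO$
or its complement. For a cell $C$, the set $\WO\cap f^{-1}(C)$ equals
$f^{-1}(C)\cap g^{-1}(C)$ in the first case and $f^{-1}(C)-g^{-1}(C)$ in
the second. Either way it is Borel. So, by F1,
\begin{equation}\label{bounded}
\text{the order types in $\WO\cap f^{-1}(C)$ are bounded below $\omega_1$.}
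\end{equation}

For an event $E$, let
\[
E^\Delta=\{x\in\LO:\{\pi\in S_\infty:f(\pi\cdot x)\in E\}
\text{ is nonmeager}\}.
\]
This is the Vaught transform of $f^{-1}(E)$. It is Borel
\cite[16.1]{Kechris} and closed under isomorphism. For
$\alpha\in\Lambda$, let $\Gamma(\alpha)$ be the set of cells $C$ such that
$C^\Delta$ contains the orders of type $\alpha^*$. The set
$\Gamma(\alpha)$ is countable, since a family of disjoint nonmeager Borel
subsets of $S_\infty$ is countable.

\medskip\noindent\emph{Claim 1. If $x$ has type $\alpha^*$, then the cell
of $f(\pi\cdot x)$ is in $\Gamma(\alpha)$ for comeagerly many $\pi$.}

Otherwise there is a nonempty open set $O\subseteq S_\infty$ in which the
set of such $\pi$ is meager. Define $\pi\approx\pi'$ on $O$ if
$f(\pi\cdot x)$ and $f(\pi'\cdot x)$ are in the same cell. Every class of
$\approx$ is meager: for cells in $\Gamma(\alpha)$ this holds by the
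choice of $O$, and for the other cells by the definition of
$\Gamma(\alpha)$. By D1 and the Kuratowski--Ulam theorem, $\approx$ is
meager in $O\times O$. By Mycielski's theorem \cite[19.1]{Kechris}, $O$
includes a Cantor set of pairwise inequivalent permutations. Its image
under $\pi\mapsto f(\pi\cdot x)$ is an uncountable compact set of pairwise
inequivalent worlds. This contradicts Lemma~\ref{purves}.

\medskip\noindent\emph{Claim 2. There is a partition of $\Lambda$ into
unbounded sets $\Lambda_0$ and $\Lambda_1$ such that
$\Gamma(\alpha)\cap\Gamma(\alpha')=\emptyset$ whenever
$\alpha\in\Lambda_0$ and $\alpha'\in\Lambda_1$.}

Let $C$ be a cell. By (\ref{bounded}), $C^\Delta$ contains no well-order
of sufficiently large type. By F2, it contains no order of type $\alpha^*$
for sufficiently large $\alpha$. So
$b(C)=\sup\{\alpha:C\in\Gamma(\alpha)\}$ is less than $\omega_1$. Let $D$
be the set of $\delta\in\Lambda$ such that $b(C)<\delta$ whenever
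$\alpha<\delta$ and $C\in\Gamma(\alpha)$. Since each $\Gamma(\alpha)$ is
countable, closing off in $\omega$ steps shows that $D$ is unbounded in
$\omega_1$.

Put $\alpha\in\Lambda$ into $\Lambda_0$ or $\Lambda_1$ according as the
order type of $\{\delta\in D:\delta\le\alpha\}$ is even or odd.
Consecutive members of $D$ go into different parts, so both parts are
unbounded. If $\alpha<\alpha'$ lie in different parts, then
$\alpha<\delta\le\alpha'$ for some $\delta\in D$, so no cell in
$\Gamma(\alpha)$ is in $\Gamma(\alpha')$. This proves Claim~2.

\medskip
For $i=0,1$, let $W_i$ be the union of all the cells in the sets
$\Gamma(\alpha)$ with $\alpha\in\Lambda_i$. By Claim~2, $W_0$ and $W_1$
are disjoint. Let
\[
G_i=\{u\oplus w:\ \omega_1^{u\oplus w}\in\Lambda_i
\text{ and the cell of $w$ is in }\Gamma(\omega_1^{u\oplus w})\}.
\]

\noindent\emph{Claim 3. One of $G_0$ and $G_1$ is cofinal.}

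Since any two reals have a join, it suffices to show that $G_0\cup G_1$ is
cofinal. Let $u$ be any real relative to which $f$ is recursive; these
reals form a cofinal set. Let $\alpha=\omega_1^u$. By F3 there is an order
$x$ of type $\alpha^*$ that is recursive in $u$. By F4 and Claim~1 we can
choose $\pi$ such that $\omega_1^{u\oplus\pi}=\alpha$ and the cell of
$w=f(\pi\cdot x)$ is in $\Gamma(\alpha)$. As $w$ is recursive in
$u\oplus\pi$, we have $\omega_1^{u\oplus w}=\alpha$. So
$u\oplus w\in G_0\cup G_1$, which proves Claim~3.

\medskip
Say $G_i$ is cofinal. By D4 it has a compact cofinal subset $P$. Let
\[
T=\{w:u\oplus w\in P\text{ for some }u\}.
\]
Then $T$ is compact, so $[T]$ is an event, and $[T]\subseteq W_i$. Since
$P$ is cofinal, the ordinals $\omega_1^z$ with $z\in P$ are unbounded in
$\omega_1$. For each such ordinal $\alpha$, the event $[T]$ includes a
cell in $\Gamma(\alpha)$, so $[T]^\Delta$ contains the orders of type
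$\alpha^*$. By F2, it contains the orders of type $\alpha^*$ for
\emph{all} sufficiently large $\alpha\in\Lambda$. Choose such an $\alpha$
in $\Lambda_{1-i}$, and an order $x$ of type $\alpha^*$. Then
$f(\pi\cdot x)\in[T]\subseteq W_i$ for a nonmeager set of $\pi$. By
Claim~1, $f(\pi\cdot x)\in W_{1-i}$ for a comeager set of $\pi$. This is
impossible, since $W_0\cap W_1=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Soundness follows from Proposition~\ref{borelcase}. For completeness,
Proposition~\ref{partition} shows that $\Ktt$ is the operator of an
equivalence relation $\K$, which preserves events. If $\K$ is not Borel,
take $S$ as in Proposition~\ref{reduction}. The restriction of $\K$ to the
standard Borel space $S$ preserves events, has only uncountable cells, and
is not Borel. This contradicts Proposition~\ref{thin}. So $\K$ is Borel,
and by Proposition~\ref{borelcase} it has at most countably many
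uncountable cells.
\end{proof}

\subsection{The Role of Determinacy}\label{role}

We now give three partitions of $W=2^\omega$ that preserve events without
being Borel, under three different assumptions. The first shows that the
restriction to $\LR$ cannot simply be dropped from
Corollary~\ref{definable}, since the hypothesis of that corollary is
compatible with the continuum hypothesis.

\begin{example}[ZFC and the continuum hypothesis]
List the uncountable events as $(E_\alpha)_{\alpha<\omega_1}$, and
well-order $W$ in type $\omega_1$. At stage $\alpha$, choose a countable
set $C_\alpha$ of worlds not used so far, which contains the first such
world and meets $E_\beta$ for every $\beta\le\alpha$. The sets $C_\alpha$
partition $W$. If $E$ is a countable event, then $[E]$ is countable. If
$E$ is an uncountable event, then it meets all but countably many cells,
so $\neg[E]$ is countable. Thus the partition preserves events. If it were
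Borel, Silver's theorem would give a Cantor set of inequivalent worlds,
and either half of that set would miss uncountably many cells.
\end{example}

The second example is explicitly definable. The relation in it has been
studied by Marker \cite{Marker} and by Chan \cite{Chan}, who describes a
similar contrast between $L$ and large cardinals for a question about
reducibility.

\begin{example}[Every real is constructible]\label{inL}
Let $(w,v)\in\K$ iff $\omega_1^w=\omega_1^v$. This relation is analytic,
and its cells are Borel \cite{Marker}. There are uncountably many cells,
and each is uncountable by F4. We show that $\K$ preserves events. By
Proposition~\ref{borelcase}, it is then not Borel.

Let $E$ be an event with Borel code $z$. If $\omega_1^w$ is bounded on
$E$, then $[E]$ is a countable union of cells. Suppose that it is
unbounded. Choose $\gamma<\omega_1$ with $z\in L_\gamma$, and consider any
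cell $\{w:\omega_1^w=\alpha\}$ with $\alpha>\gamma$. The ordinal $\alpha$
is admissible, and it is admissible relative to $z$ because
$z\in L_\alpha$. By Sacks's theorem \cite{Sacks76}, $\alpha=\omega_1^u$
for some real $u$ in which $z$ is recursive. The set
$\{w\in E:\omega_1^w\ge\omega_1^u\}$ is nonempty and $\Sigma^1_1(u)$. By
the Gandy basis theorem \cite{Sacks90}, it has a member $w$ with
$\omega_1^{u\oplus w}=\omega_1^u$, and so with $\omega_1^w=\alpha$. Thus
$E$ meets all but countably many cells, and $[E]$ is Borel.
\end{example}

The last example shows that the usual regularity properties of sets of
reals cannot take the place of AD.

\begin{example}[Solovay's model over $L$]
Let $\kappa$ be inaccessible in $L$, and let $L[G]$ be the extension by
the L\'evy collapse that makes $\kappa$ equal to $\omega_1$. In the $\LR$
of this extension, DC holds and every set of reals is Lebesgue measurable
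and has the Baire property \cite{Solovay}. For each infinite cardinal
$\lambda<\kappa$ of $L$, let
\[
C_\lambda=\{w:\lambda\le\omega_1^w<(\lambda^+)^L\}.
\]
Each $C_\lambda$ is a union of countably many cells of the relation in
Example~\ref{inL}, so it is Borel.

Let $E$ be an event, with Borel code $z$, on which $\omega_1^w$ is
unbounded. The real $z$ is added by a forcing of size less than $\kappa$,
so $(\lambda^+)^{L[z]}=(\lambda^+)^L$ for all sufficiently large
$\lambda<\kappa$. For such a $\lambda$, take $g\in L[G]$ that is generic
over $L[z]$ for the collapse of $\lambda$ to $\omega$. The statement that
$\omega_1^w>\lambda$ for some $w\in E$ is true, and it is $\Sigma^1_1$ in
$z$ and a code for $\lambda$. So it has a witness $w\in L[z][g]$. Then
$\omega_1^w<\omega_1^{L[z][g]}=(\lambda^+)^L$, so $w\in E\cap C_\lambda$.

Hence every event meets either countably many or all but countably many of
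the sets $C_\lambda$, and the partition preserves events. It belongs to
$\LR$ and has uncountably many uncountable cells, so it is not Borel.
\end{example}

\section{Conditional Logic}\label{conditional}

The argument of Section~\ref{generic} makes little use of the particular
operator. We first state what it gives in general, and then apply it to
conditionals.

\subsection{Operators with Countable Support}

Let $\Ott:\B^n\to\B$ be any operator. A \emph{support} for $\Ott$ is a
family $(W_w)_{w\in W}$ of subsets of $W$ such that whether
$w\in\Ott(E_1,\dots,E_n)$ depends only on $w$ and the sets $E_i\cap W_w$.
We make no measurability assumption about this family.

\begin{theorem}[AD]\label{support}
If $\Ott:\B^n\to\B$ has a support consisting of countable sets, then
\[
Q=\{(w,v_1,\dots,v_n):w\in\Ott(\{v_1\},\dots,\{v_n\})\}
\]
is a Borel subset of $W^{n+1}$.
\end{theorem}

\begin{proof}
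We may take $W=2^\omega$. The proof is by induction on $n$, and the case
$n=0$ is trivial. Fixing one argument of $\Ott$ to be a singleton gives an
operator with the same support and one argument fewer. So if $Q$ is not
Borel, the induction hypothesis allows us to apply Lemma~\ref{cylinder}.
Let $f,g_1,\dots,g_n$, and $U$ be as in that lemma. For $h\in\HH$, the set
\[
Z_h=\{u:f(u,h(u))\in\Ott(T^{g_1}_h,\dots,T^{g_n}_h)\}
\]
is Borel.

Fix $u$, and write $w=f(u,h(u))$ and $v_i=g_i(u,h(u))$. Apply
Lemma~\ref{isolate} to each $g_i$, with $A_t=W_{f(u,t)}$. For comeagerly
many $h$ we get $T^{g_i}_h\cap W_w=\{v_i\}\cap W_w$ for all $i$. For these
$h$, the definition of support shows that $u\in Z_h$ iff
$(w,v_1,\dots,v_n)\in Q$, that is, iff $u\in U$. By
Lemma~\ref{quantifier}, $U$ is Borel, a contradiction.
\end{proof}

\begin{corollary}[AD]\label{converse}
A frame in which every $\K(w)$ is countable preserves events iff it is
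Borel.
\end{corollary}

\begin{proof}
If it is Borel, use the Lusin--Novikov theorem. If it preserves events,
apply Theorem~\ref{support} to $\Ott(E)=\neg\Ktt(\neg E)$, with
$W_w=\K(w)$.
\end{proof}

This corollary is refutable in ZFC.

\begin{example}[ZFC]
Let $\{v_\alpha:\alpha<\omega_1\}$ be an uncountable subset of
$W=2^\omega$ with no perfect subset, and let
$\K(w)=\{v_\alpha:\alpha<\omega_1^w\}$. If $\alpha$ is least with
$v_\alpha\notin E$, then $\Ktt(E)$ is the Borel set
$\{w:\omega_1^w\le\alpha\}$. If there is no such $\alpha$, then
$\Ktt(E)=W$. So the frame preserves events. It is not Borel, since its
range is not analytic.
\end{example}

\subsection{Selection Functions and Orders}

A conditional operator takes events $H$ and $E$ to the event
$H\leadsto E$ that $E$ would hold if $H$ did. On Stalnaker's account
\cite{Stalnaker}, this means that $E$ holds at the closest world in $H$.
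Accordingly, let a \emph{Stalnaker frame} assign to each world $w$ a set
$W_w\subseteq W$ and a well-ordering $\preceq^w$ of $W_w$. Its operator is
given by
\[
H\leadsto E=\{w:H\cap W_w\text{ is empty, or its $\preceq^w$-least
element is in }E\}.
\]
The frame is \emph{Borel} if $\{(w,v,v'):v\preceq^w v'\}$ is a Borel
subset of $W^3$.

Consider the following axioms, again with their names from
\cite{Halpern}.
\begin{itemize}
\item[C1$'$.] $(H\leadsto H)=W$.
\item[C2$'$.] $(H\leadsto H')\cap(H'\leadsto H)\cap(H\leadsto E)
\subseteq(H'\leadsto E)$.
\item[C3$'$.] $H\cap(H\leadsto E)=H\cap E$.
\item[C4$'$.] $(H\leadsto E)\cup(H\leadsto\neg E)=W$.
\item[C10$'$.] $(H\leadsto E)\cap(H\leadsto F)=H\leadsto(E\cap F)$.
\end{itemize}
Halpern's completeness theorem for selection functions needs a version of
C10$'$ for arbitrary intersections, and he uses a nonprincipal ultrafilter
to show that the finitary axioms do not imply it. Under AD there are no
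such ultrafilters on $\omega$, and the finitary axioms yield both an
ordering and its measurability.

\begin{theorem}[AD]\label{stalnaker}
Let $W$ be a standard Borel space. The operator of a Borel Stalnaker frame
in which every $W_w$ is countable maps $\B\times\B$ into $\B$ and
satisfies C1$\,'$, C2$\,'$, C4$\,'$, and C10$\,'$. Conversely, every
operator from $\B\times\B$ to $\B$ satisfying these axioms is the operator
of such a frame. It satisfies C3$\,'$ as well iff each $w$ is the
$\preceq^w$-least element of $W_w$.
\end{theorem}

\begin{proof}
The four axioms are easily checked in any Stalnaker frame. Moreover,
$w\in H\leadsto E$ iff each $v\in W_w\cap(H-E)$ has a strict
$\preceq^w$-predecessor in $H$. If the frame is Borel and the sets $W_w$
are countable, this condition is Borel by the Lusin--Novikov theorem.

For the converse, fix $w$. For an event $H$, let
$\mathcal{U}_H=\{E\in\B:w\in H\leadsto E\}$. By C1$'$ and C10$'$, this is
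a filter containing $H$. By C4$'$, it is either $\B$ or an ultrafilter on
$\B$. An ultrafilter on $\B$ must contain a member of each countable
partition of $W$ into events, since otherwise it would induce a
nonprincipal ultrafilter on $\omega$, contrary to D1. So it is closed
under countable intersections. Since countably many events separate the
worlds, it contains a singleton. Thus there is a set $\ftt(H)\subseteq H$
with at most one element such that
\[
w\in H\leadsto E\quad\text{iff}\quad\ftt(H)\subseteq E.
\]
By C2$'$, applied in both directions,
\begin{equation}\label{restrict}
\text{if }\ftt(H)\subseteq H'\subseteq H,\text{ then }\ftt(H')=\ftt(H).
\end{equation}

Let $W_w=\{v:\ftt(\{v\})\ne\emptyset\}$. By (\ref{restrict}), we have
$\ftt(H)\subseteq W_w$, and $\ftt(H)\ne\emptyset$ whenever $H$ meets
$W_w$. For $v,v'\in W_w$, put $v\preceq^w v'$ iff $\ftt(\{v,v'\})=\{v\}$.
This relation is total and antisymmetric. By (\ref{restrict}) again, if
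$\ftt(H)=\{v\}$, then $v\preceq^w v'$ for every $v'\in H\cap W_w$.
Countable sets are events, so every nonempty countable subset of $W_w$ has
a least element. Applied to sets of three worlds, this shows that
$\preceq^w$ is transitive. It also excludes infinite descending sequences,
so $\preceq^w$ is a well-ordering. Letting $w$ vary, we have a Stalnaker
frame whose operator is $\leadsto$. By D1, each $W_w$ is countable.

To see that the frame is Borel, define
\[
\Ott(E,F)=\bigl((E\cup F)\leadsto E\bigr)-(F\leadsto\emptyset).
\]
The family $(W_w)$ is a support for $\Ott$, and
$w\in\Ott(\{v\},\{v'\})$ iff $v\preceq^w v'$. So Theorem~\ref{support}
applies.

Finally, C3$'$ clearly holds if each $w$ is least in $W_w$. Conversely,
its instances with $H=W$ and with $E=\emptyset$ or $E=\{w\}$ say that
$W_w$ is nonempty and that $w$ is its least element.
\end{proof}

As with Corollary~\ref{definable}, the theorem holds in ZFC for operators
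in $\LR$, provided that $\LR$ satisfies AD. Both the restriction to $\LR$
and the axiom C4$'$ are needed, as the next example shows.

\begin{example}
If the same ordering is used at every world, then each conditional is
either $W$ or $\emptyset$, so the operator takes events to events. In ZFC,
a well-ordering of $W=2^\omega$ thus gives an operator satisfying C1$'$,
C2$'$, C4$'$, and C10$'$ in which every $W_w$ is uncountable.

If we allow ties, as Lewis does \cite{Lewis}, we get a non-Borel example
without the axiom of choice. Take the total preorder with two levels whose
lower level is a non-Borel set $D$. Let $H\leadsto E$ be $W$ if all
minimal worlds of $H$ are in $E$, and $\emptyset$ otherwise. This operator
satisfies C1$'$, C2$'$, and C10$'$. Its values on sets of at most two
worlds determine the preorder, so it comes from no Borel family of total
preorders.
\end{example}

\section{Conclusion}\label{conclusion}

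When every set is an event, the finitary S5 axioms force the existence of
a partition. We have shown that, under determinacy, they also force its
measurability when the events are the Borel sets, and that Stalnaker's
axioms do the same for orderings. Given large cardinals, then, a modeler
who writes down an operator in $\LR$ satisfying either list of axioms need
not assume separately that the frame is Borel.

Without the restriction to definable operators, the theorem for
conditionals is false in ZFC. For knowledge we have shown only that ZFC
does not prove it. We do not know whether it is consistent with ZFC that
\emph{every} partition that preserves events is Borel.

\begin{thebibliography}{99}

\bibitem{Aumann} R.~J. Aumann. Interactive epistemology I: Knowledge.
\emph{International Journal of Game Theory} 28:263--300, 1999.

\bibitem{Chan} W.~Chan. The countable admissible ordinal equivalence
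relation. \emph{Annals of Pure and Applied Logic} 168:1224--1246, 2017.

\bibitem{CM} W.~Chan and M.~Magidor. When an equivalence relation with all
Borel classes will be Borel somewhere? arXiv:1608.04913, 2016.

\bibitem{FM} J.~Feldman and C.~C. Moore. Ergodic equivalence relations,
cohomology, and von Neumann algebras I. \emph{Transactions of the AMS}
234:289--324, 1977.

\bibitem{Fukuda} S.~Fukuda. Epistemic foundations for set-algebraic
representations of knowledge. \emph{Journal of Mathematical Economics}
84:73--82, 2019.

\bibitem{Green} E.~J. Green. Embedding an analytic equivalence relation in
the transitive closure of a Borel relation. arXiv:1204.1451, 2012.

\bibitem{Halpern} J.~Y. Halpern. Set-theoretic completeness for epistemic
and conditional logic. \emph{Annals of Mathematics and Artificial
Intelligence} 26:1--27, 1999. arXiv:cs/9808006.

\bibitem{Harrison} J.~Harrison. Recursive pseudo-well-orderings.
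\emph{Transactions of the AMS} 131:526--543, 1968.

\bibitem{HL} Z.~Hellman and Y.~J. Levy. Bayesian games with a continuum of
states. \emph{Theoretical Economics} 12:1089--1120, 2017.

\bibitem{Kanamori} A.~Kanamori. \emph{The Higher Infinite}, second
edition. Springer, 2003.

\bibitem{Karp} C.~R. Karp. Finite-quantifier equivalence. In \emph{The
Theory of Models}, pages 407--412. North-Holland, 1965.

\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}.
Springer, 1995.

\bibitem{Lewis} D.~K. Lewis. \emph{Counterfactuals}. Harvard University
Press, 1973.

\bibitem{Marker} D.~Marker. An analytic equivalence relation not arising
from a Polish group action. \emph{Fundamenta Mathematicae} 130:225--228,
1988.

\bibitem{MSS} A.~Marks, T.~A. Slaman, and J.~R. Steel. Martin's
conjecture, arithmetic equivalence, and countable Borel equivalence
relations. In \emph{Ordinal Definability and Recursion Theory: The Cabal
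Seminar, Volume III}. Cambridge University Press, 2016.

\bibitem{Martin} D.~A. Martin. The axiom of determinateness and reduction
principles in the analytical hierarchy. \emph{Bulletin of the AMS}
74:687--689, 1968.

\bibitem{Montalban} A.~Montalb\'an. Analytic equivalence relations
satisfying hyperarithmetic-is-recursive. \emph{Forum of Mathematics,
Sigma} 3:e8, 2015.

\bibitem{Purves} R.~Purves. Bimeasurable functions. \emph{Fundamenta
Mathematicae} 58:149--157, 1966.

\bibitem{Sacks76} G.~E. Sacks. Countable admissible ordinals and
hyperdegrees. \emph{Advances in Mathematics} 20:213--262, 1976.

\bibitem{Sacks90} G.~E. Sacks. \emph{Higher Recursion Theory}. Springer,
1990.

\bibitem{Samet} D.~Samet. S5 knowledge without partitions.
\emph{Synthese} 172:145--155, 2010.

\bibitem{Solovay} R.~M. Solovay. A model of set-theory in which every set
of reals is Lebesgue measurable. \emph{Annals of Mathematics} 92:1--56,
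1970.

\bibitem{Stalnaker} R.~C. Stalnaker. A theory of conditionals. In
\emph{Studies in Logical Theory}, pages 98--112. Blackwell, 1968.

\bibitem{Steel} J.~R. Steel. Analytic sets and Borel isomorphisms.
\emph{Fundamenta Mathematicae} 108:83--88, 1980.

\bibitem{Thomason} S.~K. Thomason. The forcing method and the upper
semilattice of hyperdegrees. \emph{Transactions of the AMS} 129:38--57,
1967.

\end{thebibliography}
\end{document}
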